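# Transferring KV Cache Compressibility Across Implementations of a Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelberg et al. showed that almost any function has one transformer implementation whose Key–Value (KV) cache compresses to a single slot and another whose cache does not compress at all. We ask when the function alone fixes compressibility. For constant-depth causal transformers with polylogarithmic width and norms, and compressors that may store attention biases, the answer depends on order. If a Boolean function ignores the order of its context, then **all** of its implementations without positional encoding have the same optimal budget up to polylogarithmic factors. That budget is the function's one-way communication complexity. The main tool applies to every function. Without positional encoding, the hidden states of all occurrences of a token in a context of length $N$ lie on a path of length $O(\log N)$. A context with $t$ distinct tokens therefore needs only $O(t\log N/\varepsilon)$ slots for error $\varepsilon$, with a constant that is polynomial in the norms and independent of the width. Allowing order into either the function or the model restores a nearly linear gap between implementations.

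## 1 Introduction

A transformer that has read $n$ tokens holds $n$ key–value pairs in every attention head, and a large literature tries to replace them by fewer. The theory of this problem is of two kinds.

The first kind fixes the cache of one head and looks for a small substitute. For arbitrary caches, the required size is exponential in the largest attention logit [4, 5]. Such bounds give no compression once attention is sharp enough to retrieve a single token.

The second kind, introduced by Gelberg et al. [1], varies the model. They prove that the same function can have maximally compressible and incompressible implementations, and they propose a training procedure, KV-CAT, to favor the former. Their incompressible models all fail for one reason: a head has query zero, so fewer than $n$ slots cannot carry attention mass $n$. Attention Matching [2] stores a scalar bias with each slot to address this obstruction. With a bias, those models compress exactly to one slot, which holds the mean value and the bias $\ln n$. This leaves open what separates implementations once the mass can be restored.

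**This work.** We ask whether the compressibility of one implementation can force the compressibility of all the others. Two implementations need not share any internal features, so a compressed cache for one is of no direct use to the other. They do share their inputs, and we transfer compressibility through the text. Any short summary of an order-free function yields an equivalent prefix with few distinct tokens. Any regular model without positional encoding then has a small cache for that prefix, whatever algorithm the model implements.

**Contributions.**

1. For order-free functions, we determine the budget of every position-free implementation of constant depth and polylogarithmic width and norms (Theorem 3.1 and Corollary 3.3).
2. For arbitrary functions, we bound the movement of hidden states under causal attention. This gives an online compression rule with an end-to-end guarantee for sharp, multi-layer attention (Theorem 4.3).
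3. We show that each source of order separates implementations, even against biases and unbounded real slots (Propositions 3.4 and 3.5).

## 2 Compression with Biases: Problem Formulation

Fix a finite alphabet $A$ and a maximum length $N\ge2$. A transformer $\mathsf M$ with $L$ layers and $H$ heads starts from $x_i^0=\mathrm{emb}(a_i,i)$. A head in layer $\ell$ applies maps $Q,K,V$ to $x_i^{\ell-1}$ to obtain $q_i,k_i,v_i$. The head outputs and new states are

$$
o_i=\frac{\sum_{j\le i}e^{\langle q_i,k_j\rangle}v_j}{\sum_{j\le i}e^{\langle q_i,k_j\rangle}},
\qquad
x_i^\ell=F_\ell(x_i^{\ell-1},o_i^1,\dots,o_i^H).
$$

The output $\mathsf M(a)$ is the last state of the last token. All norms are Euclidean.

A *policy* $\mathsf C$ with budget $r$ maps a prefix $a$ to at most $r$ slots $(\tilde k,\tilde v,\beta)$ per head. The tokens of a suffix $b$ keep their original positions. They attend causally to each other, and to each slot with logit $\langle q,\tilde k\rangle+\beta$. Write $\mathsf M_{\mathsf C,a}(b)$ for the resulting output.

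**Definition 2.1.** $\mathsf M$ is *$(N,\varepsilon,r)$-compressible* if some policy with budget $r$ satisfies $\|\mathsf M([a,b])-\mathsf M_{\mathsf C,a}(b)\|\le\varepsilon$ for all nonempty $a,b$ with $|a|+|b|\le N$.

This adapts the definition in [1] in three ways. Attention is causal, slots carry biases as in [2], and the policy sees the whole prefix as in [3].

**Definition 2.2.** For $B\ge1$, $\mathsf M$ is *$B$-regular* if all maps $Q,K,V$ are $B$-Lipschitz with outputs of norm at most $B$, and

$$
\|F_\ell(x,o)-F_\ell(\bar x,\bar o)\|\le B\big(\|x-\bar x\|+\max_h\|o^h-\bar o^h\|\big).
$$

A family indexed by $N$ is *tame* if $L$ is constant and $B$, $H$ and the key and value dimensions are at most $\mathrm{polylog}\,N$. A policy is *bounded* if its keys, values and biases have norm at most $2^{\mathrm{polylog}\,N}$.

A standard pre-norm transformer is $B$-regular for some $B$. Tame models can have logits much larger than $\ln N$, so they can retrieve individual tokens. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $N$.

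For a target error $\varepsilon$, put

$$
\Gamma=16HB^4,\qquad \Lambda=\ln N+2B^2,\qquad \eta=\frac{\varepsilon}{2\Gamma^L},\qquad J=1+\frac{\Lambda}{\eta}. \tag{1}
$$

For tame models and $\varepsilon\ge1/\mathrm{polylog}\,N$, we have $J=\tilde O(1)$.

To measure positional information, partition $[N]$ into as few *cells* as possible so that $\|\mathrm{emb}(x,i)-\mathrm{emb}(x,j)\|\le\eta$ for all $x\in A$ whenever $i,j$ share a cell. Let $\kappa$ be the number of cells. A model is *position-free* if its embedding ignores $i$, in which case $\kappa=1$. Adding a coordinate $i/N$ gives $\kappa\le1+1/\eta$. Rotary encodings fit this framework by carrying their sines and cosines in the embedding, and they can have $\kappa=N$.

**Definition 2.3.** A function $f:\bigcup_{n\le N}A^n\to\mathbb R^{d_{\rm out}}$ is *order-free* if it is invariant under permutations of all tokens except the last. For prefixes of equal length $n<N$, let

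$$
\mathrm{dist}_f(a,a')=\max_{1\le|b|\le N-n}\|f([a,b])-f([a',b])\|.
$$

The *summary size* $s_\delta(f)$ is the least $s$ such that each $A^n$, $n<N$, splits into at most $2^s$ classes of diameter at most $\delta$.

Histograms, set membership, and prediction from exchangeable examples given one per token are order-free. Up to rounding, $s_0(f)$ is the deterministic one-way communication complexity of $f$ at the worst split.

## 3 Motivation and Theoretical Results

The separation in [1] suggests a converse question:

> *Does the function alone ever determine how compressible its implementations are?*

The next theorem bounds the budget of every regular implementation, with no dependence on its width or on the alphabet size. Section 4 describes the policy, and the proof is completed in Appendix A.3.

**Theorem 3.1.** *Let $f$ be order-free, and let $\mathsf M$ be a $B$-regular transformer within $\varepsilon_0$ of $f$ on all inputs. For all $\delta\ge0$ and $\varepsilon>0$, $\mathsf M$ is $(N,\,2\varepsilon_0+8\delta\ln N+\varepsilon,\,r)$-compressible with*

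$$
r=\big(6s_\delta(f)+6\log_2N+\kappa\big)\,J.
$$

*The stored keys and values have norm at most $B$, and the biases lie in $[0,\ln N]$.*

In the other direction, a standard rounding argument turns any compressed cache into a summary (Appendix A.1).

**Proposition 3.2.** *Let $\mathsf M$ be $B$-regular, have key and value dimensions at most $d$, and be within $\varepsilon_0$ of a function $f$. Suppose it is $(N,\varepsilon_1,r)$-compressible using keys, values and biases of norm at most $R$, where $R\ge B$. Then for $0<\gamma\le1$,*

$$
s_{2(\varepsilon_0+\varepsilon_1+\gamma)}(f)=O\big(rL^2Hd\log(2Rd/\gamma)\big).
$$

**Corollary 3.3.** *Let $f$ be order-free, let $\mathsf M_1,\mathsf M_2$ be tame, and let $\mathsf M_2$ be position-free. Consider bounded policies.*

1. *Suppose $f$ is $\{0,1\}$-valued and both models are within $1/8$ of it. At error $1/3$, $\mathsf M_1$ needs $\tilde\Omega(s_0(f))$ slots, and $\tilde O(1+s_0(f))$ slots suffice for $\mathsf M_2$.*
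2. *Suppose both models are within $\varepsilon\ge1/\mathrm{polylog}\,N$ of $f$. If $\mathsf M_1$ is $(N,\varepsilon,r)$-compressible with $r\ge1$, then $\mathsf M_2$ is $(N,O(\varepsilon\log N),\tilde O(r))$-compressible.*

*Proof.* For a Boolean function, $s_\delta=s_0$ whenever $\delta<1$. For (1), apply Proposition 3.2 with $\gamma=1/48$, and Theorem 3.1 with $\delta=0$ and $\varepsilon=1/12$. For (2), take $\gamma=\min\{\varepsilon,1\}$ and $\delta=6\varepsilon$. ∎

In the Boolean case, retraining $\mathsf M_2$ into any other tame implementation can therefore improve its optimal budget by at most a polylogarithmic factor.

**Motivating example: histograms.** Consider the histogram function studied in [1]. Classify a prefix of length $n$ by rounding each token count down to a multiple of $\delta^2n/2$. There are at most $(|A|+1)^{2/\delta^2}$ classes. After any common suffix, two prefixes in one class have histograms within $\delta^2/2$ in $\ell_\infty$ and within $2$ in $\ell_1$, hence within $\delta$ in $\ell_2$. Thus

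$$
s_\delta(f_{\rm hist})\le2\delta^{-2}\log_2(|A|+1).
$$

Take $\delta=\varepsilon/\ln N$ in Theorem 3.1. Every position-free model with constant $L$ and polylogarithmic $B,H$ that approximates the histogram to error $\varepsilon$ compresses, with error $O(\varepsilon)$, to $\mathrm{poly}(\log N,\log|A|,1/\varepsilon)$ slots. This holds at any width, and the model needs no decoding mechanism built in.

**Order in the function.** Let $f_{\rm RG}(a)=1$ if $a_1=0$ and $a_i\le1+\max_{j<i}a_j$ for all $i>1$, and let $f_{\rm RG}(a)=0$ otherwise. This checks that labels are numbered in order of first appearance. A prefix is summarized by its maximum and one validity bit.

**Proposition 3.4.** *Let $A=\{0,\dots,4m+1\}$, with $m\ge2$ and $|A|\le N$. There are two tame, position-free, two-layer transformers that compute $f_{\rm RG}$ exactly and differ only in their embedding tables, such that:*

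1. *The first is $(N,0,2)$-compressible by a bounded policy.*
2. *The second needs $\Omega(m/\log^2m)$ slots for any error below $1/2$, under any policy.*

*Proof sketch.* Each token looks up the code of its predecessor. With binary codes, one key can answer every query of the form "is the predecessor at most the current maximum?" With shuffled codes, the cache must recognize an arbitrary half of the codes. ∎

**Order in the model.** Positional information creates a gap even for a constant function.

**Proposition 3.5.** *Let $\mathsf M$ be tame and position-free, with outputs in $[0,1]$, and let $4\le2m\le N$. There is a tame model with the same outputs, one more head and $\kappa\le2m$ that needs $\Omega(m/\log^2m)$ slots for any error below $1$, under any policy.*

Formal proofs of both propositions are in Appendix A.4. Propositions 3.2 and 3.5 show that the terms $s_\delta(f)$ and $\kappa$ in Theorem 3.1 are both needed. Proposition 3.4 shows that order-freeness is needed.

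## 4 Compressing an Arbitrary Implementation

The policy has two steps. The first depends only on the function, and the second only on the model.

**Rewriting the prefix.** A short summary, however it is encoded, can be converted into text.

**Lemma 4.1.** *Let $f$ be order-free. For every prefix $a$ there is a prefix $a'$ of the same length that uses at most $6(s_\delta(f)+\log_2N)$ distinct tokens, all from $a$, and satisfies $\mathrm{dist}_f(a,a')\le8\delta\ln N$.*

*Proof sketch.* If $a$ has many distinct tokens, two very different portions of it have the same length and summary. Overwriting one with a copy of the other removes an eighth of the distinct tokens. Repeat. The full proof is in Appendix A.3. ∎

**Following a repeated token.** The new prefix is as long as the old one. Beyond the first layer, copies of a token also have different keys and values, because they see different histories. The next lemma limits how different they can be.

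**Lemma 4.2.** *Run a $B$-regular transformer on any sequence of at most $N$ input vectors. For any positions $i_1<\dots<i_m$, let $P_\ell=\sum_{j<m}\|x^\ell_{i_{j+1}}-x^\ell_{i_j}\|$. Then*

$$
P_\ell\le\Gamma^\ell(P_0+\Lambda).
$$

*Proof sketch.* For a fixed query, the attention output moves only when new attention mass arrives. Its movement is paid for by growth in the logarithm of the softmax normalizer, whose whole range is $\Lambda$. Changes in the query are paid for by the path length in the previous layer. The full proof is in Appendix A.2. ∎

The positions need not be adjacent, and the text between them is arbitrary. Only one factor of $\log N$ appears at any depth.

**Merging rule.** The *type* of prefix position $i$ is the pair consisting of $a_i$ and the cell of $i$. Embed each prefix token at a fixed representative position of its cell, and set $\eta_\ell=\Gamma^\ell\eta$. Process the prefix from left to right. In layer $\ell$:

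1. Compare the incoming state with the state that opened the latest slot of the same type in this layer.
2. If such a slot exists and the distance is at most $3\eta_{\ell-1}$, add one to its count. Otherwise open a new slot with count one.
3. Attend to the current slots, using the logarithm of each count as its bias.

All heads of a layer share these decisions. The full cache is never built.

**Theorem 4.3.** *For any $B$-regular transformer, the merging rule stores at most $tJ$ slots per head on a prefix with $t$ types. Its output error is at most $\varepsilon$ on every suffix.*

In particular, $|A|\kappa J$ slots suffice for **every** function. By Propositions 3.4 and 3.5, neither the factor $|A|$ nor the factor $\kappa$ can be removed.

**A consequence for masked training.** The first step also applies to models with unrestricted positions and norms, provided they treat biases as multiplicities. Let $w\in\mathbb Z_{\ge0}^n$ sum to $n$, and let $a^w$ contain $w_j$ copies of each $a_j$. The *weighted pass* masks the prefix positions with $w_j=0$ and adds $\ln w_j$ to the logits of the others, in every layer.

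**Corollary 4.4.** *Let $f$ be order-free. Suppose the weighted pass of a transformer on $(a,w)$, followed by $b$, is always within $\varepsilon_0$ of $f([a^w,b])$. Then the transformer is $(N,\,2\varepsilon_0+8\delta\ln N,\,6s_\delta(f)+6\log_2N)$-compressible.*

*Proof.* Take $a'$ from Lemma 4.1. Put the multiplicity of each of its tokens on that token's first occurrence in $a$, and store the cache of this weighted pass. Its output is within $\varepsilon_0$ of $f([a',b])$. The ordinary pass is the case $w=\mathbf 1$, and is within $\varepsilon_0$ of $f([a,b])$. ∎

KV-CAT trains with binary masks. Corollary 4.4 gives a related behavioral target that provably implies a small cache.

## 5 Related Work

**Compressibility across implementations.** The question and the basic definition come from Gelberg et al. [1]. Slot biases, and the observation that a zero query requires them, appear in Zweiger et al. [2]. Our upper bounds use biases and regularity, so they do not contradict [1].

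**Guarantees for one head.** Liberty et al. [4] construct coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ for logit bound $\rho$, and show that exponential dependence on $\rho$ is necessary. Chen et al. [5] refine the exponent under bounded key–query similarity. Haverbeck et al. [6] characterize compression error through a spectrum determined by the cache and the query distribution. Theorem 4.3 instead uses the fact that a causal transformer produced the cache. At fixed depth, its dependence on the norms is polynomial.

**Clustering and merging.** The closest algorithm is SubGen [7], which clusters keys online and assumes that few clusters suffice. Logarithmic count biases are used in Token Merging [8]. Our rule combines these ideas. The new ingredient is Lemma 4.2, which proves that few clusters suffice at every depth. The one-layer case, where token counts determine the cache, is well known; see, for example, [9]. Izzo et al. [10] also substitute one text for another, to prove length generalization. Their two-layer bound is exponential in the weight norms.

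**Summaries and small supports.** Lemma 4.1 adapts the pigeonhole step of partial coloring [11, 12] and the exchange argument of Eisenbrand and Shmonin [13]. Those arguments concern linear sums. Here the summary is arbitrary, and symmetry of the function justifies the exchange. Li et al. [14] give a normal form for streaming algorithms in a similar spirit.

## 6 Conclusion

For tame transformers with slot biases, a large gap between implementations of a Boolean function requires either many distinguishable positions, or an order-sensitive function on a large alphabet. Each of these can produce a nearly linear gap. When both are absent, every implementation is within a polylogarithmic factor of the best one.

## A Theory

### A.1 Stability of Attention

**Lemma A.1.**

1. *Suppose all values have norm at most $R$. If each logit changes by at most $\alpha$ and each value by at most $\zeta$, the attention output changes by at most $R\alpha+\zeta$.*
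2. *In a $B$-regular layer, suppose the querying state and each state supplying a key and value change, independently, by at most $\zeta$. Then the new state changes by at most $4B^4\zeta$.*

*Proof.* Move the logits linearly in a direction $\Delta$ with $\|\Delta\|_\infty\le\alpha$. If $p$ is the current softmax distribution, the derivative of the output is $\sum_jp_j(\Delta_j-\mathbb E_p\Delta)v_j$. Its norm is at most $R\sqrt{\mathrm{Var}_p\Delta}\le R\alpha$. Changing the values afterwards adds at most $\zeta$. This proves (1).

In (2), logits change by at most $2B^2\zeta$ and values by at most $B\zeta$. Each head output changes by at most $3B^3\zeta$, and the new state by at most $B(\zeta+3B^3\zeta)\le4B^4\zeta$. ∎

*Proof of Proposition 3.2.* Let $\xi=\gamma(5R^4)^{-L}$. Round every stored coordinate toward zero to a multiple of $\xi/\sqrt d$. Each key, value and bias moves by at most $\xi$, and no norm increases.

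Suppose the suffix states entering a layer have moved by at most $\zeta$, where $\zeta\ge\xi$. A slot logit moves by at most $BR\zeta+B\xi+\xi\le3R^2\zeta$, and a suffix logit by at most $2B^2\zeta$. Every value moves by at most $R\zeta$. By Lemma A.1(1), the new states move by at most $B(\zeta+4R^3\zeta)\le5R^4\zeta$. After $L$ layers, the output has moved by at most $\gamma$.

A rounded cache has at most $rLH(2d+1)$ coordinates, each described by $O(L\log(2Rd/\gamma))$ bits. Classify prefixes of a given length by their rounded caches. Two prefixes in one class produce the same compressed output on every suffix. That output is within $\varepsilon_0+\varepsilon_1+\gamma$ of both values of $f$. ∎

### A.2 Path Length and Merging

*Proof of Lemma 4.2.* Fix a head in layer $\ell$, and define

$$
Z(q,i)=\sum_{j\le i}e^{\langle q,k_j\rangle},\qquad
o(q,i)=\frac{1}{Z(q,i)}\sum_{j\le i}e^{\langle q,k_j\rangle}v_j,\qquad
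\psi_i=\ln Z(q_i,i).
$$

All logits lie in $[-B^2,B^2]$. Hence $\psi_i\in[-B^2,B^2+\ln N]$, an interval of length $\Lambda$.

Let $i<i'$ be consecutive chosen positions, and put $\Delta=\|x_{i'}^{\ell-1}-x_i^{\ell-1}\|$. Replacing $q_{i'}$ by $q_i$ changes each logit by at most $B^2\Delta$. Therefore

$$
\|o(q_{i'},i')-o(q_i,i')\|\le B^3\Delta,
\qquad
\ln Z(q_i,i')\le\psi_{i'}+B^2\Delta. \tag{2}
$$

With the query fixed, we can write

$$
o(q_i,i')=(1-\alpha)\,o(q_i,i)+\alpha u,
\qquad
\alpha=1-\frac{Z(q_i,i)}{Z(q_i,i')},
$$

where $u$ is a convex combination of $v_{i+1},\dots,v_{i'}$. Using $1-z\le-\ln z$ and (2),

$$
\|o(q_i,i')-o(q_i,i)\|\le2B\alpha\le2B\big(\psi_{i'}-\psi_i+B^2\Delta\big).
$$

Together with the first bound in (2), this gives

$$
\|o_{i'}-o_i\|\le3B^3\Delta+2B(\psi_{i'}-\psi_i).
$$

Sum over consecutive chosen positions. The $\psi$ terms telescope, so the outputs of this head have path length at most $3B^3P_{\ell-1}+2B\Lambda$. Bounding the maximum over heads by their sum,

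$$
P_\ell\le BP_{\ell-1}+BH\big(3B^3P_{\ell-1}+2B\Lambda\big).
$$

Thus $P_\ell+\Lambda\le\Gamma(P_{\ell-1}+\Lambda)$, and induction finishes the proof. ∎

*Proof of Theorem 4.3.* Fix a prefix and a suffix, and compare three passes:

- The ordinary pass has states $x_i^\ell$.
- The pass with prefix positions replaced by their cell representatives, but without merging, has states $\bar x_i^\ell$.
- The merged pass has states $y_i^\ell$.

Suffix tokens have their true embeddings and are never merged.

*Error.* The inputs of the first two passes differ by at most $\eta$. Lemma A.1(2) gives $\|x_i^\ell-\bar x_i^\ell\|\le\eta_\ell$. We claim that also

$$
\|y_i^\ell-\bar x_i^\ell\|\le\eta_\ell\quad\text{for all }i. \tag{3}
$$

For $\ell=0$ the states are equal. Assume (3) for $\ell-1$. Let $j^*\le j$ be the position that opened the slot to which $j$ is assigned in layer $\ell$, with $j^*=j$ in the suffix.

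A bias $\ln c$ has the same effect as $c$ copies of a slot. So attention at position $i$ is ordinary attention over all $j\le i$, with the key and value of $j$ computed from $y_{j^*}^{\ell-1}$. By the merging rule and the inductive hypothesis,

$$
\|y_{j^*}^{\ell-1}-\bar x_j^{\ell-1}\|\le4\eta_{\ell-1}.
$$

Lemma A.1(2) bounds the new error by $16B^4\eta_{\ell-1}\le\eta_\ell$, which proves (3). The final output error is at most $2\eta_L=\varepsilon$.

*Size.* Let $i_1<\dots<i_m$ be the positions of one type that open slots in layer $\ell$. Their consecutive states $y^{\ell-1}$ are more than $3\eta_{\ell-1}$ apart. By (3), their consecutive states $\bar x^{\ell-1}$ are more than $\eta_{\ell-1}$ apart. They all have the same input $\bar x^0$, so Lemma 4.2 gives

$$
(m-1)\eta_{\ell-1}\le\Gamma^{\ell-1}\Lambda.
$$

Hence $m\le1+\Lambda/\eta=J$. ∎

### A.3 Order-Free Functions

*Proof of Lemma 4.1.* Write $s=s_\delta(f)$, and fix partitions attaining it. Suppose the current prefix $c$ has $m>6(s+\log_2N)$ distinct tokens. Then $e^{m/8}>N2^s$.

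For a subset $S$ of these tokens, let $c_S$ be the subsequence consisting of all their occurrences. Label $S$ by the length and class of $c_S$. There are at most $N2^s$ labels, so more than $2^me^{-m/8}$ subsets share one label.

By Hoeffding's inequality, at most $2^me^{-m/8}$ subsets lie within Hamming distance $m/4$ of a given subset. Hence two subsets $S,T$ have the same label and $|S\triangle T|>m/4$. Both are nonempty, since only the empty set has length zero. Exchanging their names if necessary, assume $|S\setminus T|>m/8$.

Put $c'=[c_T,c_{S^c}]$. It has the same length as $c$. It contains no token of $S\setminus T$, so it has fewer than $7m/8$ distinct tokens. For every admissible suffix $b$, order-freeness gives

$$
\|f([c,b])-f([c',b])\|
=\|f([c_S,c_{S^c},b])-f([c_T,c_{S^c},b])\|\le\delta.
$$

The inequality holds because $c_S$ and $c_T$ share a class, and $[c_{S^c},b]$ is an admissible suffix for both.

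Starting from $a$, repeat until at most $6(s+\log_2N)$ distinct tokens remain. This takes at most $\ln N/\ln(8/7)\le8\ln N$ steps. The triangle inequality gives the claim. ∎

*Proof of Theorem 3.1.* Given $a$ of length $n$, take $a'$ from Lemma 4.1, with $m$ distinct tokens. List the positions $1,\dots,n$ cell by cell, and fill them with the tokens of $a'$ in sorted order. Along this list, the token changes $m-1$ times and the cell at most $\kappa-1$ times. The resulting permutation $a''$ of $a'$ therefore has at most $m+\kappa-1$ types.

Store the cache that the merging rule produces on $a''$. Theorem 4.3 gives the stated budget, and the slots have the stated norms by construction. Writing $\approx_\theta$ for distance at most $\theta$, every suffix satisfies

$$
\mathsf M([a,b])\approx_{\varepsilon_0}f([a,b])
\approx_{8\delta\ln N}f([a'',b])
\approx_{\varepsilon_0}\mathsf M([a'',b])
\approx_{\varepsilon}\mathsf M_{\mathsf C,a}(b).\qquad∎
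$$

**Note.** The logarithmic loss in Lemma 4.1 is necessary. Let $|A|\ge N$, and let $f$ be $\delta\log_2$ of the number of distinct tokens. The size of a union is determined within a factor of two by the sizes of its two parts, so $s_\delta(f)\le\log_2N$. Yet a prefix of $N-1$ distinct tokens is at distance at least $\delta\log_2((N-1)/m)$ from every prefix of that length with $m$ distinct tokens.

### A.4 Implementations with Different Budgets

We use Warren's theorem [15] in the form given in [16]: $p\ge\nu$ polynomials of degree at most $k$ in $\nu$ real variables realize at most $(8ekp/\nu)^\nu$ sign vectors in $\{-,0,+\}^p$.

**Lemma A.2.** *Fix a set of $m\ge2$ codes $c\in\{\pm1\}^D$. For a cache of $r\ge1$ slots with scalar values, let*

$$
o(c)=\frac{\sum_{j\le r}\tilde v_je^{\langle c,\tilde k_j\rangle+\beta_j}}{\sum_{j\le r}e^{\langle c,\tilde k_j\rangle+\beta_j}}.
$$

*As the cache and the interval $I$ vary, there are at most $2^{O(rD\log(mD))}$ sets $\{c:o(c)\in I\}$.*

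*Proof.* Set $z_{jl}=e^{2\tilde k_{jl}}$ and $w_j=e^{\beta_j-\sum_l\tilde k_{jl}}$. Then $o(c)-\theta$ has the sign of

$$
\sum_j(\tilde v_j-\theta)\,w_j\prod_{l:c_l=1}z_{jl}.
$$

We may take both endpoints of $I$ finite. Using each endpoint as $\theta$ gives $2m$ polynomials of degree at most $D+2$ in $\nu=r(D+2)+2$ variables. Their signs determine the set, once we specify which endpoints belong to $I$. Apply Warren's theorem if $\nu\le2m$, and the trivial bound $2^m$ otherwise. ∎

Caches with fewer slots are included, since a slot can be split into copies.

Both constructions below use

$$
\lambda=\ln(20N),\qquad g(z)=\min\{1,\max\{0,2-3z\}\}.
$$

Thus $g=1$ on $(-\infty,1/3]$, $g=0$ on $[2/3,\infty)$, and $g(z)>1/2$ exactly when $z<1/2$. We repeatedly use the following fact. If the logits of a group of at most $N+1$ slots are all at least $\lambda$ below some other logit, the group receives total weight at most $0.1$.

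The new maps $Q,K,V$ are affine, followed by projection onto a ball large enough to have no effect. The new feedforward maps are piecewise linear with constant Lipschitz bounds. All new norms are $O(\log^2N)$, so the models are tame.

*Proof of Proposition 3.4.* Let $D=\lceil\log_2|A|\rceil$. Give the tokens $y\ge1$ distinct codes $c_y\in\{0,\pm1\}^{2D}$. Even tokens have signs in the first $D$ coordinates and zeros in the rest, and odd tokens have the reverse. Then $\langle c_y,c_y\rangle=D$, distinct codes have inner product at most $D-2$, and $\langle c_y,c_{y+1}\rangle=0$.

*The network.* The first layer reads the following vectors from the embedding table.

- In head 1, a token $x\ge2$ has query $(c_{x-1},1)$, and tokens $0,1$ have query zero. A token $y\ge1$ has key $\lambda(c_y,1-D)$ and value $1$. Token $0$ has key and value zero.
- In head 2, every query is $1$. A token $y$ has key $\lambda\mathbf 1[y=0]$ and value $\mathbf 1[y=0]$.

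Head 2 outputs $o^2=0$ if token $0$ has not occurred, and $o^2\ge0.9$ otherwise. In head 1, a token $x\ge2$ assigns logit $\lambda$ to $x-1$, logit $0$ to token $0$, and logit at most $-\lambda$ to the rest. Once $0$ has occurred, $o^1\ge0.9$ if $x-1$ has occurred, and $o^1\le0.1$ otherwise.

The embedding also contains the bit $\mathbf 1[x\ge2]$. The layer outputs the flag

$$
\varphi=\max\big\{g(o^2),\ \min\{\mathbf 1[x\ge2],\,g(o^1)\}\big\}\in[0,1].
$$

On uncompressed inputs every flag is $0$ or $1$, and all flags vanish exactly when $f_{\rm RG}=1$. The second layer has query $1$, key $\lambda\varphi$ and value $\varphi$, and applies $g$ to its attention output. It computes $f_{\rm RG}$ exactly, for every choice of codes.

*A compressible table.* Let the signs of $c_y$ be the binary digits of $y$. Then $y$ is an affine function of $c_y$.

For an invalid prefix, store only a second-layer slot with key $2\lambda$ and value $1$. It receives weight at least $0.9$, so the output is $0$ on every suffix, as required.

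A valid prefix with maximum $t$ contains exactly the tokens $0,\dots,t$. Store the following slots, all with bias zero:

- In head 1, store a zero slot, and a slot with value $1$ whose logit for each token $x\ge2$ is $\lambda(2t+3-2x)$. Such a key exists because this expression is linear in $(c_{x-1},1)$. Its norm is $O(\lambda m)$.
- In head 2, store key $\lambda$ and value $1$.
- In the second layer, store a zero slot.

The logit $\lambda(2t+3-2x)$ is at least $\lambda$ if $x-1\le t$, and at most $-\lambda$ otherwise. All the estimates above still hold, so the suffix flags and the output are exact.

*An incompressible table.* Keep the same $2m$ codes for the tokens $2,4,\dots,4m$, but permute them. For each $m$-element subset $U$ of these codes, choose a table that assigns $U$ to $2,4,\dots,2m$. Suppose all these models have budget $r$ with error below $1/2$.

Use the prefix $(0,1,\dots,2m)$ and the one-token suffixes $y+1$, for $y\in\{2,4,\dots,4m\}$. The correct output is $1$ exactly when $c_y\in U$.

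Head 2 gives the same output for all these suffixes. Hence the flag is a fixed nonincreasing function of $o^1$. The second layer has a constant query, so its cache contributes constants $W\ge0$ to the denominator and $Y$ to the numerator. The model's output exceeds $1/2$ exactly when

$$
(\varphi-\tfrac12)e^{\lambda\varphi}<\tfrac W2-Y.
$$

The left side first decreases and then increases in $\varphi$, so the solutions form an interval. It follows that $U=\{c_y:o^1\in I\}$ for some interval $I$.

In head 1, the suffix token's own slot has value $1$ and logit $\lambda(1-D)$, independently of $y$. Treat it as one more cached slot, and absorb the constant query coordinate into the biases. Lemma A.2 gives

$$
2^m\le\binom{2m}{m}\le2^{O((r+1)D\log(mD))}.
$$

Thus some table requires $\Omega(m/\log^2m)$ slots. ∎

*Proof of Proposition 3.5.* Let $D=\lceil\log_2m\rceil$. Fix distinct codes $c_1,\dots,c_m\in\{\pm1\}^D$, and choose signs $\sigma\in\{\pm1\}^m$. Put $\pi(i)=i$ for $i\le m$, and $\pi(i)=\min\{i-m,m\}$ for $i>m$.

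Add a first-layer head that reads new positional coordinates. Position $i$ has query $(c_{\pi(i)},1)$ and also carries the sign $\sigma_{\pi(i)}$. For $i\le m$, its key is $\lambda(c_i,1-D)$ and its value is $\sigma_i$. Later keys and values are zero. All positions $i\ge2m$ have the same coordinates, so $\kappa\le2m$.

Position $i$ assigns logit $\lambda$ to $\pi(i)$, and logit at most $0$ elsewhere. Hence $|o_i-\sigma_{\pi(i)}|\le0.2$ on every uncompressed input. Compute

$$
\varphi_i=1-g\big(|o_i-\sigma_{\pi(i)}|\big),
$$

carry it through the remaining layers, and output the maximum of the original output and $2\varphi_i$. Without compression $\varphi_i=0$, so the outputs are unchanged.

Now compress a prefix of length $m$ with error below $1$, and append a suffix of length $i\le m$. The compressed output must be below $2$. This forces $|o_{m+i}-\sigma_i|<2/3$, so $o_{m+i}$ has sign $\sigma_i$. All suffix values in this head are zero, so attention over the cached slots alone has the same sign. In the notation of Lemma A.2,

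$$
\{c_i:\sigma_i=1\}=\{c_i:o(c_i)>0\}.
$$

There are $2^m$ choices of $\sigma$, so some choice requires $\Omega(m/\log^2m)$ slots. ∎

## B Limitations

The results are worst-case and asymptotic, and we ran no experiments. The factor $\Gamma^L$ is too large to give useful budgets at the depth of current language models. Lemma 4.1 is an existence statement, so training may still make a small cache easier to find. For real-valued functions, the transfer loses a factor of $\log N$ in error. We showed that this loss is necessary for Lemma 4.1, but not for Corollary 3.3. Finally, natural language is order-sensitive, and the models trained in [1] use rotary encodings. Those experiments lie in the regime where Propositions 3.4 and 3.5 show that the implementation can matter.
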